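# Sharp Rates of Two Iterative Algorithms for Split Common Fixed Point Problems Involving a Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a Mann-type and a Halpern-type algorithm for the split common fixed point problem in real Hilbert spaces, when the mapping on the target space is a $q$-contraction and the linear operator $A$ need not have closed range. Let the initial error belong to the range of $A^*$, and put $\theta=\sqrt{1-q^2}/(1+\sqrt{1-q^2})$. If there is no constraint in the domain space, the Mann-type algorithm has error $O(n^{-\theta})$, and the Halpern-type algorithm with weights $c/(n+1+c)$ has convergence exponent $\min\{1/2,c+\theta\}$. With a nonexpansive constraint in the domain space, the latter exponent becomes $\min\{1/2,c\}$. These exponents are sharp for every constant step size in $(0,\|A\|^{-2}]$ and every $A$ satisfying an eigenvalue gap condition, such as the integration operator. They remain sharp when the initial error is an eigenvector of $A^*A$.

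*2020 Mathematics Subject Classification.* 47J25; 47H09; 65J15; 65J20.

*Keywords.* Split common fixed point problems, Mann-type algorithm, Halpern-type algorithm, source conditions, sharp convergence rates.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and put $\lambda=\|A\|^2$. The split feasibility problem of Censor and Elfving [6] asks for a point of one closed convex set whose image under $A$ lies in another. Its standard solution method is Byrne's CQ algorithm [4]. Censor and Segal [7] replaced the two sets by fixed point sets. This gives the split common fixed point problem (SCFP) of finding
$$x^*\in Fix(T)\quad\text{with}\quad Ax^*\in Fix(S).\tag{1}$$
We write $\Gamma$ for its solution set.

Wu and Postolache [17] studied two kinds of algorithms for nonexpansive mappings. For problems whose constraints all lie in $H_2$, their Mann-type algorithm [17, Corollary 3.6] is
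$$\begin{cases}y_n=x_n+\gamma A^*(S-I)Ax_n,\\ z_n=x_n+\delta A^*(S'-I)Ax_n,\\ x_{n+1}=(1-\mu_n)y_n+\mu_nz_n,\quad n\ge0.\end{cases}\tag{2}$$
Its version for one mapping [17, Corollary 3.7] can be written as
$$x_{n+1}=x_n+\tau_nA^*(S-I)Ax_n,\quad n\ge0.\tag{3}$$
Their Halpern-type algorithm for (1) is
$$\begin{cases}y_n=Tx_n+\tau_nA^*(S-I)ATx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\quad n\ge0.\end{cases}\tag{4}$$
They considered weak convergence of (2) and (3) and strong convergence of (4), without rates. We ask *which kind of algorithm is faster when both converge in norm*, and we answer this when $S$ is a $q$-contraction.

Cegielski, Reich and Zalas [5] obtained norm and linear convergence of CQ-type methods for regular mappings when $A$ has closed range. If the range is not closed, then residual estimates such as [14] do not control $\|x_n-x^*\|$. The usual hypothesis in that case is a source condition
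$$x_0-x^*\in\operatorname{ran}(A^*A)^\nu.\tag{5}$$
For $\nu=1/2$ it means that $x_0-x^*\in\operatorname{ran}A^*$.

If $S$ and the step size are constant, then (3) is Landweber's iteration, and (5) gives the error $O(n^{-\nu})$ for every $\nu>0$; see [1, 9]. For nonlinear equations, Hanke, Neubauer and Scherzer [11] obtained rates for $\nu\le1/2$. Their hypothesis makes the relative deviation from the linear iteration vanish at the solution. Scherzer [15] showed that an anchor term gives a rate without that hypothesis. In (3), the relative deviation can remain equal to $q$ forever.

We show that the speed is then governed by the number
$$\theta=\theta(q)=\frac{\sqrt{1-q^2}}{1+\sqrt{1-q^2}}\in\Big(0,\frac12\Big).\tag{6}$$
In (4) we take
$$x_0=u,\qquad \alpha_n=\frac{c}{n+1+c},\qquad c\ge0,\tag{7}$$
so that (3) is the case $c=0$, $T=I$. Suppose that $x_0-x^*\in\operatorname{ran}A^*$, that the step size is a constant in $(0,1/\lambda]$, and that $A$ satisfies the gap condition of Definition 2.2. Then the exact worst-case exponents of $\|x_n-x^*\|$ are as follows.

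| Mappings | No anchor ($c=0$) | Halpern-type ($c>0$) |
|---|---|---|
| $T=I$, $S$ an affine $q$-contraction | $1/2$ | $1/2$ |
| $T=I$, $S$ a $q$-contraction | $\theta$ | $\min\{1/2,\,c+\theta\}$ |
| $T$ nonexpansive, $S$ a $q$-contraction | $0$ | $\min\{1/2,\,c\}$ |

The middle row is the main result. Nonlinearity slows the Mann-type algorithm, however smooth the initial error is. The anchor restores the exponent $1/2$ exactly when $c\ge1/2-\theta$. We also show that the exponent $1/2$ can be lost for gradient descent on $f\circ A$, with $f$ strongly convex and of condition number arbitrarily close to one.

The first row is included for comparison and is in the spirit of Kato's theorem on fractional powers [13]. Our main inequality is a discrete and quantitative relative of the weighted maximal regularity estimate of Auscher and Axelsson [2]. Its proof uses an auxiliary sequence in $H_2$, as in Jin [12]. For the lower bound we prescribe an orbit and then extend the mapping, a device used by Genel and Lindenstrauss [10].

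## 2. Preliminaries

Throughout, $0<q<1$ and
$$k=\sqrt{1-q^2},\qquad a=1-2\theta=\frac{1-k}{1+k},\qquad B=AA^*.$$
Note that $\theta(1-k)=ak$. The letter $C$ denotes positive constants that do not depend on the iteration indices.

**Definition 2.1.** *A mapping $S$ is a $q$-contraction if $\|Sx-Sy\|\le q\|x-y\|$ for all $x,y$. It is nonexpansive if this inequality holds with $1$ in place of $q$.*

**Definition 2.2.** *The operator $A$ satisfies the gap condition if $B$ has eigenvalues $s_0>s_1>\cdots$ tending to $0$ such that $s_j-s_{j+1}\le Cs_{j+1}^{1+\varepsilon}$ for some $\varepsilon\in(0,1]$.*

Examples are the compact operators with singular values $j^{-p}$, $p>0$, and the integration operator on $L^2(0,1)$. The gap condition is used only for lower bounds.

For $\sigma>0$, replacing $A,S,\tau_n$ by $\sigma A,\ \sigma S(\cdot/\sigma),\ \tau_n/\sigma^2$ changes neither the iterates nor $q$. We may therefore normalize either $\lambda$ or a constant step size to $1$. By translation, we may also move a given solution to the origin.

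For the weights (7), put $\omega_n=\prod_{j<n}(1-\alpha_j)^{-1}=\prod_{j=1}^n(1+c/j)$. Then
$$\omega_n\asymp(n+1)^c,\qquad \omega_{n+1}-\omega_n=\alpha_n\omega_{n+1}\le C(n+1)^{c-1},\qquad 1\le\frac{\omega_m}{\omega_n}\le\Big(\frac mn\Big)^c,\tag{8}$$
where $1\le n\le m$ in the last relation. To state rates, we write
$$\Phi_n(\nu,\eta)=\begin{cases}n^{-\min\{\nu,\eta\}},&\nu\ne\eta,\\ n^{-\nu}\log n,&\nu=\eta.\end{cases}$$

**Lemma 2.3.** *Let $\|A\|\le1$, $0<\tau\le1$, $\|g\|\le q\|Ae\|$ and $e'=e-\tau A^*(Ae-g)$. Then*
$$\|e'\|^2\le\|e\|^2-\tau k^2\|Ae\|^2,\qquad\|Ae'\|\le2\|Ae\|.$$

*Proof.* We have
$$\|e'\|^2-\|e\|^2\le-2\tau\langle Ae,Ae-g\rangle+\tau\|Ae-g\|^2=\tau(\|g\|^2-\|Ae\|^2).$$
The second estimate follows from $Ae'=(I-\tau B)Ae+\tau Bg$. □

The next lemma is standard; compare [1].

**Lemma 2.4.** *For $e\in H_1$ and $t\ge1$, let*
$$K(t,e)=\inf_{w\in H_2}\big\{\|e-A^*w\|+\sqrt{\lambda/t}\,\|w\|\big\}.$$
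*(i) The function $K(\cdot,e)$ is nonincreasing. It tends to $0$ if $e\perp\ker A$.*

*(ii) If $e\in\operatorname{ran}(A^*A)^\nu$ and $0<\nu\le1/2$, then $K(t,e)=O(t^{-\nu})$.*

*(iii) For finitely many $\tau_j\in(0,1/\lambda]$, we have $\|\prod_j(I-\tau_jA^*A)e\|\le K(1+\lambda\sum_j\tau_j,\,e)$.*

*Proof.* Let $\lambda=1$. Part (i) follows from the density of $\operatorname{ran}A^*$ in $(\ker A)^\perp$.

For (ii), write $e=(A^*A)^\nu\xi$. Split $\xi=\xi_1+\xi_2$ by the spectral projections of $A^*A$ on $[0,1/t]$ and $(1/t,1]$. Then $w=A(A^*A)^{\nu-1}\xi_2$ satisfies $\|w\|\le t^{1/2-\nu}\|\xi\|$ and $\|e-A^*w\|\le t^{-\nu}\|\xi\|$.

For (iii), put $t=1+\sum_j\tau_j$. The product has norm at most $1$. Its composition with $A^*$ has squared norm at most $\sup_{0\le s\le1}se^{-2s(t-1)}\le1/t$. □

**Lemma 2.5** (Kirszbraun–Valentine [16])**.** *A $q$-contraction from a subset of a Hilbert space $H$ into $H$ extends to a $q$-contraction of $H$.*

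**Lemma 2.6** (Wells; see [3])**.** *Let $E$ be a subset of a Hilbert space $H$. Suppose that $F:E\to\mathbb R$ and $G:E\to H$ satisfy*
$$F(y)-F(x)-\tfrac12\langle Gx+Gy,y-x\rangle\le\tfrac q4\|x-y\|^2-\tfrac1{4q}\|Gx-Gy\|^2\quad(x,y\in E).$$
*Then $F$ extends to a differentiable function on $H$ whose gradient is $q$-Lipschitz and equals $G$ on $E$.*

**Lemma 2.7** ([8])**.** *If $M$ is a bounded operator on a complex Hilbert space and $p$ is a polynomial, then $\|p(M)\|\le(1+\sqrt2)\sup_{\|x\|=1}|p(\langle Mx,x\rangle)|$.*

## 3. Rate of convergence of the Mann-type algorithm

We begin by comparing the iteration with the linear one. The terms $f_n$ will be needed in Section 4.

**Lemma 3.1.** *Let $\|A\|\le1$, $0<\tau_n\le1$ and $t_n=1+\sum_{j<n}\tau_j$. Suppose that $e_0=h_0$, $\|g_n\|\le q\|Ae_n\|$ and*
$$e_{n+1}=e_n-\tau_nA^*(Ae_n-g_n)+f_n,\qquad h_{n+1}=h_n-\tau_nA^*Ah_n+f_n.$$
*Then, with $C$ depending only on $q$,*
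$$t_n^{2\theta}\|e_n-h_n\|^2\le C\sum_{j<n}\tau_jt_j^{2\theta}\|Ae_j\|\,\|Ah_j\|.\tag{9}$$

*Proof.* Let $v_0=0$ and $v_{n+1}=v_n+\tau_n(g_n-Bv_n)$. By induction, $e_n-h_n=A^*v_n$. Put $D=I-B\ge0$ and define
$$W(v)=\langle(I-kD)Bv,v\rangle=(1-k)\|A^*v\|^2+k\|Bv\|^2,\qquad U_n=W(v_n)+\frac a{t_n}\|v_n\|^2.$$
Fix $n$, and write $v=v_n$, $z=Bv$, $r=g_n-z$, $\tau=\tau_n$ and $t=t_{n+1}$. Set
$$\xi=\frac atv-kz,\qquad \Delta_n=\|g_n\|^2-q^2\|z\|^2=\|r\|^2+2\langle z,r\rangle+k^2\|z\|^2.$$
Since $\tau(I-kD)B\le B$ and $v=Dv+z$, we have
$$\begin{aligned}
W(v+\tau r)-W(v)&\le\tau\big(2\langle z-kDz,r\rangle+\langle Br,r\rangle\big)\\
&=\tau\big(\Delta_n-k^2\|z\|^2-2k\langle Dz,r\rangle-\langle Dr,r\rangle\big),\\
\|v+\tau r\|^2-\|v\|^2&\le\tau\big(2\langle Dv,r\rangle+\Delta_n\big).
\end{aligned}$$
Add $a/t$ times the second estimate to the first, and use $2\langle D\xi,r\rangle-\langle Dr,r\rangle\le\langle D\xi,\xi\rangle$. With $\Delta_n^+=\max\{\Delta_n,0\}$, this gives
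$$\begin{aligned}
\frac1\tau\Big(U_{n+1}-W(v)-\frac at\|v\|^2\Big)&\le2\Delta_n^+-k^2\|z\|^2+\|\xi\|^2-\|A^*\xi\|^2\\
&=2\Delta_n^++\frac{a^2}{t^2}\|v\|^2-\frac{2\theta}tW(v)+\frac{2\theta k}t\|z\|^2-\|A^*\xi\|^2.
\end{aligned}\tag{10}$$
The equality uses $\langle v,z\rangle=\|A^*v\|^2$ and $ak=\theta(1-k)$.

By the definition of $\xi$, we have $k\|z\|^2=\frac at\|A^*v\|^2-\langle A^*\xi,A^*v\rangle$. Hence the sum of the last two terms of (10) is at most
$$\frac{2\theta a+\theta^2}{t^2}\|A^*v\|^2\le\frac{W(v)}{(1-k)t^2}.$$
Moreover,
$$\frac at+\frac{\tau a^2}{t^2}\le\frac a{t_n}-\frac{\tau a}{tt_n}+\frac{\tau a^2}{tt_n}=\Big(1-\frac{2\theta\tau}t\Big)\frac a{t_n}.$$
It follows that
$$U_{n+1}\le\Big(1-\frac{2\theta\tau}t+\frac\tau{(1-k)t^2}\Big)U_n+2\tau\Delta_n^+.\tag{11}$$

Let $\zeta_n=1/t_n-1/t_{n+1}$. Then $\tau/t^2\le\zeta_n$ and $\tau/t\ge\log(t/t_n)-\zeta_n$. So the coefficient of $U_n$ in (11) is at most $(t_n/t_{n+1})^{2\theta}e^{C\zeta_n}$. Since $\sum\zeta_n\le1$, $U_0=0$ and $t_{j+1}\le2t_j$, we obtain
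$$t_n^{2\theta}U_n\le C\sum_{j<n}\tau_jt_j^{2\theta}\Delta_j^+.$$
Finally, $(1-k)\|e_n-h_n\|^2\le U_n$, and
$$\Delta_j\le q^2\big(\|Ae_j\|^2-\|Ae_j-Ah_j\|^2\big)\le2\|Ae_j\|\|Ah_j\|.$$
This proves (9). □

The next theorem applies to (3) with $b_n=SAx_n$ and $b$ the fixed point of $S$.

**Theorem 3.2.** *Let $b\in\operatorname{ran}A$, and let $x^*$ be the solution of $Ax=b$ nearest to $x_0$. Let $x_{n+1}=x_n+\tau_nA^*(b_n-Ax_n)$, where*

*(i) $0<\tau_n\le1/\lambda$;*

*(ii) $\|b_n-b\|\le q\|Ax_n-b\|$.*

*Put $t_n=1+\lambda\sum_{j<n}\tau_j$. Then, with $C$ depending only on $q$,*
$$\|x_n-x^*\|\le Ct_n^{-\theta}\sum_{i\ge0,\ 2^i\le t_n}2^{i\theta}K(2^i,x_0-x^*).\tag{12}$$

*Proof.* Let $\lambda=1$, $e_n=x_n-x^*$ and $h_n=\prod_{j<n}(I-\tau_jA^*A)e_0$. Lemma 3.1 applies with $g_n=b_n-b$ and $f_n=0$.

Fix $n$. Let $\Lambda$ be the sum in (12), and let $M=\max_{m\le n}t_m^\theta\|e_m\|$. By Lemma 2.4, $\|h_m\|\le K(t_m,e_0)$. In particular, $t_m^\theta\|h_m\|\le2\Lambda$ for $m\le n$.

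Consider a nonempty block $J_i=\{j\le n:2^i\le t_j<2^{i+1}\}$, with first element $l$. Sum the first inequality of Lemma 2.3 over $J_i$, both for $\{e_j\}$ and for $\{h_j\}$. The Cauchy–Schwarz inequality then gives
$$\sum_{j\in J_i}\tau_jt_j^{2\theta}\|Ae_j\|\|Ah_j\|\le C2^{2i\theta}\|e_l\|\|h_l\|\le CM2^{i\theta}K(2^i,e_0).$$
Applying (9) at every index $m\le n$, we get $M\le2\Lambda+\sqrt{CM\Lambda}$. Therefore $M\le C\Lambda$. □

**Corollary 3.3.** *Let $S,S'$ be $q$-contractions with a common fixed point $b\in\operatorname{ran}A$. Let $0<\gamma,\delta\le1/\lambda$, and let $\{\mu_n\}\subset[0,1]$ be arbitrary. Then (2) converges strongly to the solution $x^*$ of $Ax=b$ nearest to $x_0$. If (5) holds with $0<\nu\le1/2$, then*
$$\|x_n-x^*\|=O(\Phi_n(\nu,\theta)).$$

*Proof.* Theorem 3.2 applies with $\tau_n=(1-\mu_n)\gamma+\mu_n\delta$ and with $b_n$ a convex combination of $SAx_n$ and $S'Ax_n$. Here $t_n\asymp n+1$ and $x_0-x^*\perp\ker A$. Both assertions follow from (12) and Lemma 2.4. □

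Variable steps also let us treat some nonexpansive mappings that are not contractions.

**Corollary 3.4.** *Let $S$ be nonexpansive with a fixed point $b\in\operatorname{ran}A$. Suppose that $\|y-b\|\le\kappa\|y-Sy\|$ for all $y$, where $\kappa>1/2$. Then (3), with a constant step $0<\tau\le1/(2\lambda)$, satisfies the conclusions of Corollary 3.3 with $1/(1+2\kappa)$ in place of $\theta$.*

*Proof.* We may assume that $y=Ax_n-b\ne0$, since otherwise the iteration has stopped at $x^*$. Put $r=Ax_n-SAx_n$. Nonexpansiveness gives $\|r\|^2\le2\langle r,y\rangle$, so $\sigma_n=\|r\|^2/\langle r,y\rangle\in[1/\kappa,2]$. Furthermore,
$$\|y-r/\sigma_n\|^2=\|y\|^2-\frac{\langle r,y\rangle^2}{\|r\|^2}\le\Big(1-\frac1{4\kappa^2}\Big)\|y\|^2.$$
Apply Theorem 3.2 with $\tau_n=\tau\sigma_n$, $b_n=Ax_n-r/\sigma_n$ and $k=1/(2\kappa)$. □

For affine mappings, the number $\theta$ plays no role.

**Proposition 3.5.** *Let $S$ be an affine $q$-contraction with fixed point $b\in\operatorname{ran}A$, and let $x^*$ be as in Theorem 3.2. If $\tau_n=\tau\in(0,1/\lambda]$ and (5) holds with $0<\nu\le1/2$, then (3) satisfies $\|x_n-x^*\|=O(n^{-\nu})$.*

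*Proof.* Normalize $x^*=0$ and $\tau=1$. Then $S$ is linear, and $x_n=(I-M)^nx_0$ with the monotone operator $M=A^*(I-S)A$. Let $z=(I+nM)^{-1}x_0$. For every $w\in H_2$,
$$\|z\|^2+n(1-q)\|Az\|^2\le\langle x_0,z\rangle\le\|x_0-A^*w\|\|z\|+\|w\|\|Az\|.$$
By Lemma 2.4(ii), $\|z\|=O(n^{-\nu})$.

We have $x_n=p(M)z$ with $p(\zeta)=(1-\zeta)^n(1+n\zeta)$. The numerical range of the complexification of $M$ consists of points $s(1-\eta)$ with $0\le s\le1$ and $|\eta|\le q$. At these points,
$$|p|\le e^{-(1-q)ns}(1+2ns)\le\frac2{1-q}.$$
Lemma 2.7 completes the proof. □

We now show that $\theta$ is attained by a single contraction. We allow an anchor so that the result can be used again in Section 4. The Mann-type algorithm is the case $c=0$.

**Theorem 3.6.** *Let $A$ satisfy the gap condition, and let $0<q<1$, $0<\tau\le1/\lambda$ and $c\ge0$. There are a $q$-contraction $S$ with $S0=0$ and an eigenvector $u$ of $A^*A$ with the following property. For $T=I$ and $\tau_n=\tau$, we have $P_\Gamma u=0$, and the sequence defined by (4) and (7) satisfies*
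$$\|x_n\|\ge C^{-1}n^{-c-\theta},\quad n\ge1.$$

*Proof.* Normalize $\tau=1$. Discarding the first eigenvalue if necessary, assume that $s_0<1$. Let $\varphi_j$ be a unit eigenvector of $B$ for $s_j$. In Steps 1 and 2, $k$ is an arbitrary number in $(0,1)$, and $a=(1-k)/(1+k)$.

*Step 1. A continuous orbit.* For $t,s>0$, let
$$V(t,s)=t^ae^{-kst},\qquad Y=sV,\qquad G=Y+\partial_tV=\Big(\frac at+(1-k)s\Big)V.$$
Regard $Y(t)$ and $G(t)$ as elements of $L^2(\mu)$, where $d\mu=s^{a-1}ds$ on $(0,\infty)$. Then
$$\langle Y(t),Y(t')\rangle=C_k\,(tt')^a(t+t')^{-a-2},\qquad C_k>0.\tag{13}$$
Put $\ell=k(t+t')$ and $I_j=\int s^je^{-\ell s}d\mu$. Integration by parts gives $I_1=\ell I_2/(a+1)$ and $I_0=\ell^2I_2/(a(a+1))$. Using $a/(a+1)=(1-k)/2$, we obtain
$$\frac{\langle G(t),G(t')\rangle}{\langle Y(t),Y(t')\rangle}=(1-k)^2+\frac{k(1-k)(t+t')^2}{2tt'}=1-k^2+\frac{k(1-k)(t-t')^2}{2tt'}.$$
This ratio equals $1-k^2$ for $t=t'$ and is larger otherwise. Expanding squares, we find that for all $\rho,\rho'\ge0$,
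$$\|\rho G(t)-\rho'G(t')\|^2\le(1-k^2)\|\rho Y(t)-\rho'Y(t')\|^2.\tag{14}$$

*Step 2. Discretization.* Let $\sigma_1>\sigma_2>\cdots$ be either $s_1,s_3,\dots$ or $s_2,s_4,\dots$. Let $X$ be the closed span of the corresponding eigenvectors. Define $\sigma(s)=\sigma_j$ on $(\sigma_{j+1},\sigma_j]$. The gap condition gives $0\le\sigma(s)-s\le Cs^{1+\varepsilon}$.

Identify the eigenvector for $\sigma_j$ with the normalized indicator of $(\sigma_{j+1},\sigma_j]$. This embeds $X$ isometrically in $L^2(\mu)$, and $B$ acts on $X$ as multiplication by $\sigma$. For a function $Z(t,s)$, let $\widetilde Z(t,s)=Z(t,\sigma(s))$ if $s\le\sigma_1$, and $\widetilde Z(t,s)=0$ otherwise. For $n\ge1$, define vectors of $X$ by
$$v_n=\widetilde V(n),\qquad g_n=Bv_n+v_{n+1}-v_n.$$
Then $Bv_n=\widetilde Y(n)$ and $g_n=\widetilde G(n)+\widetilde R(n)$, where $R(t,s)=\int_0^1(1-r)\,\partial_t^2V(t+r,s)\,dr$.

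We claim that each $Z\in\{\widetilde Y-Y,\ \widetilde G-G,\ \widetilde R\}$ satisfies
$$\|Z(t)\|+t\|\partial_tZ(t)\|\le Ct^{a/2-1-\varepsilon},\quad t\ge1.\tag{15}$$
Each of $Y$, $G$, $t\partial_tY$, $t\partial_tG$ has the form $t^{a-1}P(st)$, where $P(x)$ is a polynomial times $e^{-kx}$. For $s\le\sigma_1$, the mean value theorem gives
$$|P(\sigma(s)t)-P(st)|\le Cts^{1+\varepsilon}e^{-kst/2}\le Ct^{-\varepsilon}e^{-kst/4}.$$
For $s>\sigma_1$, the last bound holds for $|P(st)|$ itself. Similarly, $|\partial_t^jV|\le Ct^{a-j}e^{-kst/2}$ for $j=2,3$, so $|\widetilde R|+t|\partial_t\widetilde R|\le Ct^{a-2}e^{-kst/2}$. Since $\|e^{-kst/4}\|_{L^2(\mu)}=Ct^{-a/2}$ and $\varepsilon\le1$, (15) follows. The function $Y$ itself satisfies (15) with $\varepsilon=0$.

For $1\le n<m$, write $[Z]=Z(n)/\omega_n-Z(m)/\omega_m$, and use the same notation for sequences. Put
$$\delta_a=\omega_n^{-1}n^{a/2-1}(1-n/m).$$
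By (8), $0\le1-\omega_n/\omega_m\le C(1-n/m)$. Together with (15), integrated over $[n,m]$, this gives $\|[Z]\|\le Cn^{-\varepsilon}\delta_a$ for the three error terms. In the same way, $\|[Y]\|\le C\delta_a$. Conversely, (13) gives
$$\|[Y]\|\ge\omega_n^{-1}\big(\|Y(n)\|-\|Y(m)\|\big)\ge C^{-1}\delta_a.$$
Combining these estimates with (14), we obtain
$$q^2\|[Bv]\|^2-\|[g]\|^2\ge\big(q^2-1+k^2-Cn^{-\varepsilon}\big)\|[Y]\|^2,\qquad\|[Y]\|\asymp\delta_a.\tag{16}$$

*Step 3. Absorbing the discretization error.* Apply Step 2 to the odd eigenvalues with $k=\sqrt{1-q^2}$. The left side of the inequality in (16) is then at least $-Cn^{-\varepsilon}\delta_a^2$.

Apply Step 2 also to the even eigenvalues, with $k'\in(k,1)$ so close to $k$ that $a'=(1-k')/(1+k')$ satisfies $a-a'<\varepsilon$. For large $n$, the corresponding left side is at least $C^{-1}n^{a'-a}\delta_a^2$.

From now on, $v_n$ and $g_n$ denote the orthogonal sums of the two constructions. By adding the two estimates, we find $N\ge1$ such that
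$$\|[g]\|\le q\|[Bv]\|\quad\text{whenever }N\le n<m.\tag{17}$$
Both $Bv_n$ and $g_n$ tend to $0$. Since $s\le\sigma(s)\le Cs$, the first component gives
$$\|A^*v_n\|^2=\langle Bv_n,v_n\rangle\ge n^{2a}\int_0^{s_1/n}s^ae^{-Csn}ds\ge C^{-1}n^{a-1}=C^{-1}n^{-2\theta}.\tag{18}$$

*Step 4. The mapping and the initial point.* Set $v_0=0$ and $g_0=v_1$. Define
$$\ell_0=1,\qquad\ell_{n+1}=\alpha_n+(1-\alpha_n)(1-s_0)\ell_n.\tag{19}$$
We have $\ell_1<\ell_0$, and $\{\alpha_n\}$ is nonincreasing with limit $0$. By induction $\{\ell_n\}$ is strictly decreasing, and (19) shows that its limit is $0$. For $L>0$, put
$$x_n=A^*\big(v_n/\omega_n+L\ell_n\varphi_0\big),\qquad u=x_0=LA^*\varphi_0.$$
The points $Ax_n=Bv_n/\omega_n+Ls_0\ell_n\varphi_0$ are distinct, so we may define $S(Ax_n)=g_n/\omega_n$.

For $N\le n<m$, (17) and orthogonality give $\|SAx_n-SAx_m\|\le q\|Ax_n-Ax_m\|$. For $n<N$ and $m>n$,
$$\|Ax_n-Ax_m\|\ge Ls_0\min_{j<N}(\ell_j-\ell_{j+1}).$$
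Since $\{g_n\}$ is bounded, the contraction inequality holds for these pairs too when $L$ is large. Extend $S$ to $H_2$ by Lemma 2.5. Letting $n\to\infty$ shows that $S0=0$. Hence $\Gamma=\ker A$ and $P_\Gamma u=0$.

Finally,
$$x_n+A^*(S-I)Ax_n=A^*\big(v_{n+1}/\omega_n+L(1-s_0)\ell_n\varphi_0\big).$$
By (19), $\{x_n\}$ is therefore generated by (4). The lower bound follows from (8) and (18). □

A loss also occurs when $S$ is a gradient.

**Corollary 3.7.** *Let $A$ satisfy the gap condition, and let $0<q<1$ and $0<\tau\le1/\lambda$. There are an eigenvector $x_0\in\operatorname{ran}A^*$ of $A^*A$ and a $(1-q)$-strongly convex function $f$ on $H_2$, with $(1+q)$-Lipschitz gradient and minimizer $0$, such that the iterates $x_{n+1}=x_n-\tau A^*\nabla f(Ax_n)$ satisfy*
$$\|x_n\|\asymp n^{-\theta(q/33)}.$$

*Proof.* Use the preceding construction with $c=0$ and contraction constant $q_0=q/33$. By Theorems 3.2 and 3.6, its orbit has the stated rate. Put $y_n=Ax_n$. We claim that, for large $L$,
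$$\sum_{j=n}^{m-1}\|y_{j+1}-y_j\|\le4\|y_m-y_n\|,\quad n<m.\tag{20}$$
Differentiating (13), we find
$$\|Y'(t)\|^2=\frac{(2-a)^2+a+2}{4t^2}\|Y(t)\|^2,\qquad-\frac d{dt}\|Y(t)\|=\frac{2-a}{2t}\|Y(t)\|.$$
Thus $\|Y'\|\le-2\frac d{dt}\|Y\|$, and every arc of $Y$ is at most twice as long as its chord. By (15), each of the two components of $Bv_n$ satisfies (20) with constant $5/2$ when $n$ is large. The $\varphi_0$-component of $y_n$ satisfies it with constant $1$. The Cauchy–Schwarz inequality now gives (20) for large $n$, independently of $L$. The polygon $\{Bv_j\}$ has finite length, so increasing $L$ gives (20) for the finitely many remaining $n$.

Define $F(y_0)=0$ and $F(y_{j+1})=F(y_j)+\langle g_j,y_{j+1}-y_j\rangle$, where $g_j=Sy_j$. For $n\le j\le m$, (20) gives $\|g_j-\frac12(g_n+g_m)\|\le2q_0\|y_m-y_n\|$. Hence
$$\begin{aligned}\big|F(y_m)-F(y_n)-\tfrac12\langle g_n+g_m,y_m-y_n\rangle\big|&\le8q_0\|y_m-y_n\|^2\\&\le\tfrac q4\|y_m-y_n\|^2-\tfrac1{4q}\|g_m-g_n\|^2.\end{aligned}$$
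Extend $F$ by Lemma 2.6. Then $\nabla F(y_n)=g_n$, and $\nabla F(0)=0$ by continuity. The function $f=\frac12\|\cdot\|^2-F$ has the required properties. □

## 4. Rate of convergence of the Halpern-type algorithm

We now determine how much the anchor gains. No assumption on the variation of the step sizes is needed.

**Theorem 4.1.** *Let $T:H_1\to H_1$ be nonexpansive, let $S:H_2\to H_2$ be a $q$-contraction, and let $\Gamma\ne\emptyset$. Define $\{x_n\}$ by (4) and (7), where $c>0$ and $0<\tau\le\tau_n\le1/\lambda$. Suppose that $x^*=P_\Gamma u$ satisfies (5) with $0<\nu\le1/2$. Then*

*(i) $\|x_n-x^*\|=O(\Phi_n(\nu,c))$;*

*(ii) if $T=I$, then $\|x_n-x^*\|=O(\Phi_n(\nu,c+\theta))$;*

*(iii) if $T=I$, $S$ is affine and $\tau_n$ is constant, then $\|x_n-x^*\|=O(n^{-\nu})$.*

*Proof.* Normalize $x^*=0$ and $\lambda=1$. Put
$$e_n=\omega_nx_n,\quad p_n=\omega_nTx_n,\quad g_n=\omega_nSATx_n,\quad d_n=\omega_{n+1}-\omega_n.$$
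Then $\|p_n\|\le\|e_n\|$, $\|g_n\|\le q\|Ap_n\|$, and
$$e_{n+1}=p_n-\tau_nA^*(Ap_n-g_n)+d_nu.\tag{21}$$

Let $m_i=2^i-1$ and $J_i=\{j:m_i\le j<m_{i+1}\}$. By Lemma 2.4, for each $i$ we can write $u=u_i+A^*w_i$ with $\|u_i\|\le C2^{-i\nu}$ and $\|w_i\|\le C2^{i(1/2-\nu)}$. For $j\in J_i$, Lemma 2.3 and (21) give
$$\|e_{j+1}\|^2\le\|e_j\|^2-\tau k^2\|Ap_j\|^2+2d_j\|u_i\|\|e_j\|+4d_j\|w_i\|\|Ap_j\|+d_j^2\|u\|^2.$$
Now use Young's inequality, the bound $d_j\le C2^{i(c-1)}$, and $\nu\le1/2$. We obtain
$$\|e_{j+1}\|^2+\frac{\tau k^2}2\|Ap_j\|^2\le\|e_j\|^2+2^{-i}\big(2\eta_i\|e_j\|+\eta_i^2\big),\qquad\eta_i=C2^{i(c-\nu)}.\tag{22}$$
Let $M_i=\max\{\|e_j\|:m_i\le j\le m_{i+1}\}$. The block $J_i$ has $2^i$ elements, so summing (22) yields $M_i^2\le\|e_{m_i}\|^2+2\eta_iM_i+\eta_i^2$. Consequently,
$$M_i\le\|e_{m_i}\|+3\eta_i,\qquad\sum_{j\in J_i}\|Ap_j\|^2\le C(\|e_{m_i}\|+\eta_i)^2.\tag{23}$$
Thus $\|e_n\|\le\|u\|+3\sum_{2^i\le n+1}\eta_i$. Dividing by $\omega_n$ proves (i).

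Next, let $T=I$, so that $p_n=e_n$. Define $h_0=u$ and $h_{n+1}=(I-\tau_nA^*A)h_n+d_nu$. Expanding this recursion and using Lemma 2.4, we get
$$\|h_n\|\le C(n+1)^{-\nu}+C\sum_{j<n}(j+1)^{c-1}(n-j)^{-\nu}\le C(n+1)^{c-\nu}.\tag{24}$$
The last inequality follows by splitting the sum at $n/2$. Estimate (23), applied with $S=0$, now gives $\sum_{j\in J_i}\|Ah_j\|^2\le C\eta_i^2$.

Fix $n$, and put
$$M=\max_{m\le n}(m+1)^\theta\|e_m\|,\qquad\Lambda=\sum_{2^i\le n+1}2^{i\theta}\eta_i.$$
Apply Lemma 3.1 with $f_j=d_ju$, noting that $t_j\asymp j+1$. By (23) and the Cauchy–Schwarz inequality on each block, every $m\le n$ satisfies
$$(m+1)^{2\theta}\|e_m-h_m\|^2\le C\sum_{2^i\le n+1}2^{2i\theta}(\|e_{m_i}\|+\eta_i)\eta_i\le C(M\Lambda+\Lambda^2).$$
By (24), we also have $(m+1)^\theta\|h_m\|\le C\Lambda$. It follows that $M\le C\Lambda$, and so
$$\|x_n\|\le C(n+1)^{-c-\theta}\sum_{2^i\le n+1}2^{i(c+\theta-\nu)}.$$
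This proves (ii).

In case (iii), the recursion (21) is linear. Expanding it and using Proposition 3.5 gives (24) with $e_n$ in place of $h_n$. Dividing by $\omega_n$ proves (iii). □

Theorem 3.6 shows that the exponent $c+\theta$ cannot be improved. The next theorem does the same for $1/2$ and $c$.

**Theorem 4.2.** *Let $A$ satisfy the gap condition, and let $0<q<1$, $c\ge0$ and $\tau_n=\tau\in(0,1/\lambda]$. Let $\{\epsilon_n\}$ be a positive sequence tending to $0$. In each case below, one can choose the mappings and an eigenvector $u$ of $A^*A$, with $P_\Gamma u=0$, so that the sequence defined by (4) and (7) has the stated property:*

*(i) $T=I$, $S$ is linear with $\|S\|\le q$, and $\sup_n n^{1/2}\|x_n\|/\epsilon_n=\infty$;*

*(ii) $T$ is the projection onto a half-space, $S=0$, and $\sup_n n^{c}\|x_n\|/\epsilon_n=\infty$.*

*Proof.* Use the normalization and the eigenvectors $\varphi_j$ from the proof of Theorem 3.6. In both examples, $\Gamma$ will be $\ker A$.

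(i) Let $u=A^*\varphi_0$ and $Sy=q\langle y,\varphi_0\rangle\psi$, where $\psi\perp\varphi_0$ is a unit vector. With $\ell_n$ as in (19), we have $x_n=A^*(\ell_n\varphi_0+v_n/\omega_n)$, where
$$v_n=qs_0\sum_{j<n}\omega_j\ell_j(I-B)^{n-1-j}\psi.$$
Since $\omega_{j+1}\ell_{j+1}\ge\omega_{j+1}-\omega_j$, we have $\sum_{j<n}\omega_j\ell_j\ge\omega_{n-1}\ge\omega_n/(1+c)$ for $n\ge1$. The spectral theorem gives
$$\|x_n\|\ge\frac{qs_0}{1+c}\|B^{1/2}(I-B)^n\psi\|.$$
Testing on $\varphi_j$ with $n=\lceil1/s_j\rceil$ shows that the operators $\epsilon_n^{-1}n^{1/2}B^{1/2}(I-B)^n$ have unbounded norms on $\varphi_0^\perp$. The uniform boundedness principle provides the required $\psi$.

(ii) Let $u=s_0^{-1/2}A^*\varphi_0$, and let $\psi$ be a unit vector in the closed span $X$ of $\{A^*\varphi_j:j\ge1\}$. Let $T$ be the projection onto $\{x:\langle x,u-\psi\rangle\le0\}$, that is,
$$Tx=x+\tfrac12\langle x,u-\psi\rangle^+(\psi-u).$$
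Put $E=I-A^*A\ge0$. The component of $\omega_nx_n$ orthogonal to $u$ equals $\sum_{j<n}\kappa_jE^{n-j}\psi$, where $\kappa_j\ge0$ and $\kappa_0=1/2$. Hence $\omega_n\|x_n\|\ge\frac12\|E^n\psi\|$ for $n\ge1$. Each $E^n$ has norm $1$ on $X$, so the uniform boundedness principle again provides $\psi$. □

Together, these results give the table in the Introduction.

**Corollary 4.3.** *Let $A$ satisfy the gap condition, and fix $0<q<1$, $c\ge0$ and a constant step size in $(0,1/\lambda]$. For a class of pairs $(T,S)$, let $r^*$ be the supremum of the numbers $r$ with the following property: whenever $(T,S)$ is in the class, $\Gamma\neq\emptyset$ and $u-P_\Gamma u\in\operatorname{ran}A^*$, the sequence defined by (4) and (7) satisfies $\|x_n-P_\Gamma u\|=O(n^{-r})$. Then*

*(i) $r^*=1/2$ for $T=I$ and affine $q$-contractions $S$;*

*(ii) $r^*=\min\{1/2,c+\theta\}$ for $T=I$ and all $q$-contractions $S$;*

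*(iii) $r^*=\min\{1/2,c\}$ for all nonexpansive $T$ and all $q$-contractions $S$.*

*These values do not change if $u-P_\Gamma u$ is also required to be an eigenvector of $A^*A$.*

*Proof.* For $c>0$, the rates follow from Theorem 4.1. For $c=0$, they follow from Proposition 3.5, Corollary 3.3 and Lemma 2.3, respectively. Their optimality follows from Theorem 3.6 and from Theorem 4.2 with $\epsilon_n=1/\log(n+2)$. □

**Remark 4.4.** The lower bounds concern the algorithms (2)–(4), and not all methods for (1). For example, one could first approximate the fixed point of $S$ and then solve a linear equation. We have not determined whether the logarithm in the borderline case of $\Phi_n$ can be reduced. We have also not determined the exact exponent of (3) when $S$ is a gradient. In the setting of Corollary 4.3, Corollaries 3.3 and 3.7 place it between $\theta(q)$ and $\theta(q/33)$.
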